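\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Solv}{\mathcal S}
\newcommand{\Cl}{\mathcal G}
\newcommand{\val}{{\rm val}}
\newcommand{\meas}{{\rm meas}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}

\begin{document}

\title[Smoothed stability of set-valued inclusions]
{On the polynomial smoothed stability of weakly concave set-valued
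inclusions at optimal solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper estimates how stable a nonconvex problem with a set-valued
inclusion constraint $F(x)\subseteq C$ typically is. The unknown ranges over
a compact convex subset of the unit ball of $\R^n$, $C\subset\R^m$ is a closed
convex cone with nonempty interior, the objective is weakly convex and $F$ is
weakly concave. Robust programs with $C^{1,1}$ data and an arbitrary compact
uncertainty set are of this kind. A random affine mapping is added to $F$ and a
random linear form to the objective. It is proved that, with probability
$1-\delta$, the resulting problem is either robustly infeasible or has a unique
global solution, at which the slope constant, the error bound, the quadratic
growth and the calmness of the solution under single-valued Lipschitz
perturbations are all controlled by one polynomial. Its arguments are $n$, $m$,
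$1/\delta$, the inverse noise level, and a bound on the data and on the inverse
width of $C$. Examples show that the constants can be exponential in $n$ if the
linear part of the constraint is left unperturbed, or at local solutions which
are not global.
\end{abstract}

\maketitle


\section{Introduction}

Let $X$ be a nonempty compact convex subset of the unit ball of $\R^n$, let
$C\subset\R^m$ be a closed convex cone with nonempty interior, and let
$F:X\rightrightarrows\R^m$ and $\vartheta:X\longrightarrow\R$ be given. Each
triple $p=(A,b,c)\in\R^{m\times n}\times\R^m\times\R^n$ defines a set-valued
inclusion
$$
  \hbox{find $x\in X$ such that }\ F_p(x):=F(x)+Ax+b\subseteq C
  \leqno(\mathcal{SVI}_p)
$$
and an optimization problem
$$
  \min\ \vartheta_p(x):=\vartheta(x)-\ip{c}{x}\quad
  \hbox{over the solutions to $(\mathcal{SVI}_p)$.} \leqno(\mathcal P_p)
$$
The model case is $F(x)=\{f(x,\omega):\ \omega\in\Omega\}$, where
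$(\mathcal P_p)$ is the robust counterpart of an uncertain cone-constrained
program \cite{BenNem98}.

A quantitative stability theory for such problems was set up by Uderzo in
\cite{Uder21} and continued in \cite{Uder20,Uder24}. In that theory the moduli
of Lipschitz lower semicontinuity and of calmness of the feasible region, and
the calmness modulus of the optimal value, are estimated through reciprocals of
slope constants of an excess function. The conclusions of \cite{Uder21} single
out the problem of bounding these constants from below. Bounds are obtained
there for concave $F$, under an additional hypothesis of metric $C$-increase.
For an individual problem some hypothesis is unavoidable, since the constants
may vanish. The present paper asks how large they are for most problems near a
given one, without concavity and without any constraint qualification. This is
the viewpoint of smoothed analysis \cite{SpiTen04}.

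Two lines of earlier work bear on the question. The first is qualitative.
Spingarn and Rockafellar \cite{SpiRoc79} proved that a sufficiently smooth
nonlinear program is nondegenerate for almost every $(b,c)$. Related genericity
theorems are known for convex programs \cite{IofLuc05}, for lower-$C^2$
functions \cite{DruLew11} and for semi-algebraic problems
\cite{BoDaLe11,BoHoPa18,DrIoLe16}. They do not estimate the constants. The
second line is quantitative. It contains the smoothed analysis of the condition
number of linear programs \cite{DuSpTe11}, the average analysis of convex conic
systems \cite{AmeBur15}, and the theorem of Beier and V\"ocking \cite{BeiVoc06},
by which the optimum of a binary program with randomly perturbed linear data is
separated from its competitors by inverse polynomial gaps. For algebraic
problems there are general estimates in terms of the degree of the set of
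ill-posed data \cite{BuCuLo08}, but the degrees arising in nonconvex
optimization grow exponentially, already for quadratic data (see
\cite{NieRan09}). A bound polynomial in the dimension does not seem to have been
known for nonconvex continuous programs, even with quadratic objective and
quadratic inequality constraints.

The main result, Theorem \ref{thm:main}, provides such a bound. Suppose that
$\vartheta$ and $F$ are continuous, that $F$ has compact values, and that a
number $L$ bounds $|\vartheta|$, the lack of convexity of $\vartheta$, the lack
of concavity of $F$ and the inverse width of $C$. Let the entries of $p$ be
independent and uniform on $(-\sigma,\sigma)$, with $\sigma\le1$. Then, with
probability at least $1-\delta$, either $(\mathcal P_p)$ is infeasible with
margin $1/\kappa$, or it has a unique global solution, near which the slope
constant is at least $1/\kappa$. Here
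$$
  \kappa\le\left(\frac{2nmL}{\sigma\delta}\right)^{K}
$$
and $K$ is an absolute constant. The same $\kappa$ controls the quadratic growth
of the objective and the calmness of the optimal solution under single-valued
Lipschitz perturbations of the data. It does not depend on the size or the shape
of the uncertainty set. Two restrictions are shown to be necessary: the
classical perturbations $(b,c)$ alone may leave $\kappa$ exponential in $n$, and
the result fails at local solutions which are not global.

Since $(\mathcal P_p)$ may have exponentially many stationary points, the proof
does not count them. It looks at the parameters for which two global solutions
tie, and shows that their multipliers rarely differ much more than the solutions
do. As in \cite{BeiVoc06}, one coordinate of $x$ is frozen, so that the
corresponding coefficients drop out of the problem. The additional ingredient is
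a comparison of two problems which agree once that coordinate is frozen. It works
at all length scales at once.

The paper is organized as follows. Section \ref{Sect:2} introduces weakly concave
mappings and collects some tools. Section \ref{Sect:3} contains the core of the
argument, a two-sided second-order estimate for marginal functions. In Section
\ref{Sect:4} the main theorem is derived from it, together with consequences for
parameterized inclusions and for nonlinear programming. The two counterexamples
are in Section \ref{Sect:5}, and Section \ref{Sect:6} lists some open questions.

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $\ell_1$ norm, $\B$
the closed unit ball, $\ball{x}{r}=x+r\B$, and $[t]_+=\max\{t,0\}$. The upper
inverse image of $C$ through $\Phi$ is
$\Phi^{+1}(C)=\{x\in X:\ \Phi(x)\subseteq C\}$. The optimal value of
$(\mathcal P_p)$ is $\val(p)$, with $\val(p)=+\infty$ in the infeasible case.
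Numbers $L\ge1$ and $\sigma,\delta\in(0,1]$ are fixed, and
$Q_k=(-\sigma,\sigma)^k$. The symbols $\Prob$ and $\E$ refer to independent
entries, uniform on $(-\sigma,\sigma)$, while $\meas$ is Lebesgue measure. The
sets to be measured are Borel or analytic, and this will not be mentioned again.
The relation $s\lesssim t$ means that $s$ is at most an absolute constant times
$t$. A {\it polynomial constant} is a number in $[1,(2nmL/(\sigma\delta))^K]$,
with $K$ absolute, which depends only on $n,m,L,\sigma,\delta$.


\section{Weak concavity and basic tools}  \label{Sect:2}

A function $\vartheta:X\longrightarrow\R$ is {\it $L$-weakly convex} if
$\vartheta+\frac L2|\cdot|^2$ is convex. The corresponding relaxation of the
concavity notions used in \cite{Uder21,Uder24} is the following one.

\begin{definition}[Weak $C$-concavity]
A mapping $F:X\rightrightarrows\R^m$ is {\it $L$-weakly $C$-concave} if, for all
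$x_1,x_2\in X$ and $t\in[0,1]$,
$$
  F(tx_1+(1-t)x_2)\subseteq tF(x_1)+(1-t)F(x_2)+C
  +\tfrac L2\,t(1-t)|x_1-x_2|^2\,\B .
$$
\end{definition}

The property is not affected by adding an affine mapping to $F$.

\begin{example}
(i) Concave mappings, and fans in particular, are $L$-weakly $C$-concave for
every $L$.

(ii) (Robust constraints) Let $\Omega$ be a compact metric space and let
$f:\R^n\times\Omega\longrightarrow\R^m$ be continuous. If each $f(\cdot,\omega)$
has an $L$-Lipschitz derivative, then $F(x)=f(x,\Omega)$ is $L$-weakly
$C$-concave, by Taylor's formula. It is also compact-valued and
Pompeiu-Hausdorff continuous. Every nonempty closed subset of $X$ is the
solution set of such an inclusion, because the complement of an open ball is
described by a quadratic inequality.
\end{example}

As in \cite{Uder21}, the violation of $(\mathcal{SVI}_p)$ is measured by the
excess function, and the rate at which it can be reduced by its strong slope on
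$X$:
$$
  \varphi_p(x)=\sup_{y\in F_p(x)}\dist{y}{C},\qquad
  |\nabla\varphi_p|(x)=\limsup_{X\ni x'\to x}
  \frac{[\varphi_p(x)-\varphi_p(x')]_+}{|x-x'|}.
$$
Two known facts will be used.

\begin{itemize}
\item {\bf Fact 1} (Hardy-Littlewood maximal inequality). Let $\Xi$ be a
monotone function on an interval, with oscillation $V$, and let $\Lambda>0$. Call
$s$ {\it $\Lambda$-exceptional} for $\Xi$ if $|\Xi(s')-\Xi(s)|>\Lambda|s'-s|$ for
some $s'$. The $\Lambda$-exceptional points have measure at most $2V/\Lambda$.

\item {\bf Fact 2} (Singularities of convex functions, see \cite{AlbAmb99}). Let
$\phi:\R^N\longrightarrow\R$ be convex. The set where $\dim\partial\phi\ge2$ is
$\mathcal H^{N-1}$-null. The set $\Sigma$ where $\partial\phi$ is a nondegenerate
segment is countably $\mathcal H^{N-1}$-rectifiable. If $d(z)$ is the difference
of the endpoints of $\partial\phi(z)$, in either order, then $d(z)$ is normal to
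$\Sigma$ at $\mathcal H^{N-1}$-almost every $z\in\Sigma$. Let $\nu$ be the measure
$|d|^{-1}\mathcal H^{N-1}$ on $\Sigma$. The area formula \cite[\S3.2]{Fede69},
applied to the projection along the $k$-th axis, gives for Borel $\chi\ge0$
\begin{equation}  \label{eq:slice}
  \int\sum_{z\in\Sigma\cap\ell}\chi(z)\,d\ell=\int_\Sigma\chi\,|d_k|\,d\nu ,
\end{equation}
where $\ell$ runs over the lines parallel to that axis. In particular, on almost
every such line each subdifferential is a point or a segment with $d_k\ne0$.
\end{itemize}

The next lemma is a form of the contact set argument of Alexandrov and Jensen
\cite{Jens88}.

\begin{lemma}  \label{lem:tilt}
Let $f$ be continuous on a nonempty compact subset of the unit ball of $\R^k$,
let $\mu>0$ and $E\subseteq Q_k$. Denote by $E^\mu$ the set of all $c\in Q_k$ of
the form $c=c'+2\mu\bar x$, where $c'\in E$ and $\bar x$ minimizes
$f-\mu|\cdot|^2-\ip{c'}{\cdot}$. Then
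$$
  \Prob(E^\mu)\ge\Prob(E)-2k\mu/\sigma .
$$
In particular, with probability at least $1-2k\mu/\sigma$ there is $\bar x$ such
that $f(x)-\ip{c}{x}\ge f(\bar x)-\ip{c}{\bar x}+\mu|x-\bar x|^2$ for all $x$.
\end{lemma}

\begin{proof}
Minimizers $\bar x_1,\bar x_2$ corresponding to $c_1',c_2'$ satisfy
$\ip{c_1'-c_2'}{\bar x_1-\bar x_2}\ge0$, whence $|c_1-c_2|\ge|c_1'-c_2'|$. Thus
$c\mapsto c'$ is well defined and $1$-Lipschitz on $E^\mu$, so it does not
increase measure. Its image contains $E\cap(-\sigma+2\mu,\sigma-2\mu)^k$. This
gives the first assertion. The second follows by taking $E=Q_k$ and using
\begin{equation}  \label{eq:tilt}
  -\ip{c}{x}=-\mu|x|^2-\ip{c'}{x}+\mu|x-\bar x|^2-\mu|\bar x|^2 . \qedhere
\end{equation}
\end{proof}


\section{A second-order estimate for marginal functions}  \label{Sect:3}

Denote by $\Cl_m(L)$ the class of continuous functions
$G:X\times\R^m\longrightarrow\R$ such that $G(x,y)+\frac L2|x|^2$ is jointly
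convex and each $G(x,\cdot)$ is $L$-Lipschitz. For $G\in\Cl_m(L)$, $p=(A,b,c)$ and
$\beta\in\R^m$, set
$$
  f_p(x,\beta)=G(x,Ax+b+\beta)-\ip{c}{x},\qquad
  v_p(\beta)=\min_{x\in X}f_p(x,\beta).
$$
The aim is to enclose $v_p$ between two paraboloids of polynomial opening which
touch at $\beta=0$.

Suppose first that $m=1$ and write $Ax=\ip{a}{x}$. For $r>0$ let
$$
  G_r(x,y)=\min_{\eta\in\R}\left[G(x,\eta)+\tfrac r2(\eta-y)^2\right].
$$
Then $G_r\in\Cl_1(L)$, and $G_r$ has the continuous partial derivative
$\partial_yG_r=r(y-\eta)\in[-L,L]$, where $\eta$ attains the minimum. The {\it
relaxed problem} at $(a,b,c)$ consists in minimizing
$G_r(x,\ip{a}{x}+b)-\ip{c}{x}$ over $X$. Let $w=w(a,b,c)$ be its value. To each of
its solutions $\bar x$ attach the multiplier
$\lambda(\bar x)=\partial_yG_r(\bar x,\ip{a}{\bar x}+b)$. Three observations are
needed.

First, for all $x\in X$ and $\beta\in\R$,
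\begin{equation}  \label{in:subgr}
  G_r(x,\ip{a}{x}+b+\beta)-\ip{c}{x}\ge w+\lambda(\bar x)\beta
  -\tfrac L2|x-\bar x|^2 .
\end{equation}
Indeed, add $\frac L2|x-\bar x|^2$ to the left-hand side and minimize over $x$.
The result is a convex function of $\beta$, equal to $w$ at $0$. The choice
$x=\bar x$ gives a differentiable majorant which touches it at $0$, so its
subgradient there is $\lambda(\bar x)$.

Second, the pair $(\bar x,\,b-\lambda(\bar x)/r)$ minimizes
\begin{equation}  \label{eq:joint}
  (x,y)\mapsto G(x,\ip{a}{x}+y)-\ip{c}{x}+\tfrac r2(y-b)^2 .
\end{equation}
At the midpoint of two minimizers $(x^\pm,y^\pm)$ this function is at most
$w+\frac L8|x^+-x^-|^2-\frac r8(y^+-y^-)^2$. Hence any two solutions satisfy
\begin{equation}  \label{in:tie}
  |\lambda(x^+)-\lambda(x^-)|^2\le rL\,|x^+-x^-|^2 .
\end{equation}

Third, $\phi_a(b,c)=\frac r2b^2-w(a,b,c)$ is a maximum over $x\in X$ of
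differentiable convex functions of $(b,c)$. By Danskin's formula,
\begin{equation}  \label{eq:danskin}
  \partial\phi_a(b,c)={\rm conv}\,\{(rb-\lambda(\bar x),\bar x):\
  \bar x\hbox{ solves the relaxed problem}\}.
\end{equation}
Let $\Sigma_a$, $\nu_a$ and $d=(d_0,d_1,\dots,d_n)$ be the objects which Fact 2
associates with $\phi_a$. At a point of $\Sigma_a$ two solutions $x^\pm$ tie, and
$|d_0|=|\lambda(x^+)-\lambda(x^-)|$, $|d_j|=|x_j^+-x_j^-|$. The key lemma says
that ties with $|d_0|$ much larger than $|x^+-x^-|$ are rare, uniformly in $r$.

\begin{lemma}[Steep ties are rare]  \label{lem:key}
Let $\theta\in(0,\frac12]$ and $M=L^2n^2/(\sigma^2\theta^5)$. For $1\le i\le n$
let $\Sigma_{a,i}$ be the set of points of $\Sigma_a\cap Q_{n+1}$ at which
$|d_i|=\max_{1\le j\le n}|d_j|$ and $|d_0|>M|d_i|$. Then, for every $r>0$,
$$
  \E_a\int_{\Sigma_{a,i}}d_i^2\,d\nu_a\lesssim\theta\,(2\sigma)^n .
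$$
\end{lemma}

\begin{proof}
Write $\alpha=a_i$ and $\gamma=c_i$, and let $\hat a,\hat c$ collect the other
entries of $a,c$. With
$$
  g(x,y)=G_r\Big(x,\,y+\sum_{j\ne i}a_jx_j\Big)-\sum_{j\ne i}c_jx_j ,
$$
the relaxed objective is $g(x,\alpha x_i+b)-\gamma x_i$.

{\it Step 1: the solution curve.} Fix $(a,b,\hat c)$ and let $\gamma$ run through
$(-\sigma,\sigma)$. Let $S(\gamma)=\partial_c\phi_a(b,c)$ be the convex hull of the
solution set. After discarding a null set of triples $(a,b,\hat c)$, Fact 2 shows
that each $S(\gamma)$ is a point or a segment on which $x\mapsto x_i$ is injective.
The $i$-th coordinates of the points of $S(\gamma)$ form the subdifferential of a
convex function of $\gamma$. As $\gamma$ varies they therefore fill an interval
$J\subseteq[-1,1]$.

For $s\in J$ choose $\gamma(s)$ and $x(s)\in S(\gamma(s))$ with $x_i(s)=s$. The
function $\gamma(\cdot)$ is nondecreasing. The point $x(s)$ is independent of the
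choice. Indeed, if $x\in S(\gamma)$, $x'\in S(\gamma')$ and $x_i=x_i'$, then the
two subgradient inequalities between these parameters are equalities, so
$x\in S(\gamma')$ and $x=x'$. It follows that $x(\cdot)$ is continuous.

The mean length of the curve $x(\cdot)$, with respect to $\hat c$, is at most $2n$.
To see this, let $\phi^k$ be mollifications of $\phi_a(b,\cdot)$. They are convex
and $|\nabla\phi^k|\le1$, so
$$
  \int_{Q_n}|\partial_i\nabla\phi^k|\le\sum_{j=1}^n\int_{Q_n}\partial_j^2\phi^k
  \le2n(2\sigma)^{n-1}.
$$
For $s$ interior to $J$ and $k$ large, the curve $\gamma\mapsto\nabla\phi^k$ has a
point with $i$-th coordinate $s$, and such points converge to $x(s)$ by
uniqueness. The claim follows by lower semicontinuity of length and Fatou's lemma.

Each segment $S(\gamma)=[x^-,x^+]$, labelled so that $x_i^-<x_i^+$, gives an open
interval $(x_i^-,x_i^+)$, called a {\it gap}. The gaps are pairwise disjoint. If $s$
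lies in no gap, then $x(s)$ is an extreme point of $S(\gamma(s))$, hence a solution.
Call $s$ {\it steep} if it lies in a gap coming from a point of $\Sigma_{a,i}$. By
\eqref{eq:slice}, the assertion of the lemma is equivalent to
\begin{equation}  \label{in:goal}
  \E_{a,b,\hat c}\ \meas\{s:\ s\hbox{ is steep}\}\lesssim\theta .
\end{equation}
For a steep $s$, let $x^\pm$ and $\gamma$ be the data of its gap, and put
$\lambda^\pm=\lambda(x^\pm)$, $\rho=x_i^+-x_i^-$ and $H=w+\gamma s$. Then
\begin{equation}  \label{in:steep}
  |x^+-x^-|\le\sqrt n\,\rho,\qquad|\lambda^+-\lambda^-|>M\rho,\qquad
  \rho<2L/M\le\theta .
\end{equation}

{\it Step 2: most steep points are regular.} Put $\mu=\theta\sigma/(2n)$ and
$y=\alpha s+b$. Call a steep $s$ {\it regular} if the next two conditions hold.
\begin{itemize}
\item[(R1)] There is $\tilde x\in X$ with $\tilde x_i=s$ such that
$g(x,y)\ge g(\tilde x,y)+\mu|x-\tilde x|^2$ for all $x\in X$ with $x_i=s$.
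\item[(R2)] For each $t\in[\rho,\theta]$ and each sign there is $\xi\in X$ with
$\pm(\xi_i-s)\ge t$, $|\xi-x(s)|\le2nt/\theta^2$ and
$$
  g(\xi,\alpha\xi_i+b)\le H+\gamma(\xi_i-s)+4nt^2/\theta^3 .
$$
\end{itemize}
For fixed $(a,b,s)$, Lemma \ref{lem:tilt}, applied in the variables $x_j$,
$j\ne i$, shows that (R1) fails with probability at most $\theta$ over $\hat c$.
The points violating (R1) thus have mean measure at most $2\theta$.

As for (R2), let $\Xi(s)$ be the sum of $\gamma(s)$ and the length of $x(\cdot)$ up
to $s$. Remove from $J$ the following points:
\begin{itemize}
\item those which are $(n/\theta)$-exceptional for $\Xi$;
\item those within $\theta$ of an endpoint of $J$;
\item for each gap $I$, those outside $I$ and within $\theta\,\meas(I)$ of it.
\end{itemize}
By Fact 1 and Step 1, the mean measure removed is at most
$8\theta+2\theta+4\theta$. Let $s$ be a remaining steep point and
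$t\in[\rho,\theta]$. Then $s+t\in J$ and $s+t>x_i^+$. If $s+t$ lies in no gap, put
$s^*=s+t$. Otherwise let $s^*$ be the right endpoint of its gap, whose length is at
most $t/\theta$. In both cases $t\le s^*-s\le2t/\theta$, and $\xi=x(s^*)$ is a
solution for the parameter $\gamma(s^*)$. Both $|\xi-x(s)|$ and
$\gamma(s^*)-\gamma$ are at most $2nt/\theta^2$. Comparing $\xi$ with $x^+$ at the
parameter $\gamma(s^*)$, one obtains
$$
  g(\xi,\alpha\xi_i+b)-\gamma\xi_i\le w+(\gamma(s^*)-\gamma)(s^*-x_i^+)
  \le w+4nt^2/\theta^3 .
$$
The other sign is symmetric, so (R2) holds. Consequently the steep points which are
not regular have mean measure at most $16\theta$.

{\it Step 3: the pair $(s,y)$ nearly determines $\alpha$.} Fix $\hat a$ and
$\hat c$, and hence $g$. Suppose that $s$ is steep and regular for both
$(\alpha,b)$ and $(\alpha',b')$, and that $\alpha s+b=\alpha's+b'=y$. The claim is
that
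\begin{equation}  \label{in:alpha}
  |\alpha-\alpha'|\le26\,\sigma\theta .
\end{equation}
Primes mark the objects belonging to the second pair. By symmetry one may assume
$\rho'\le\rho$. The point $\tilde x$ in (R1) is the same for both pairs. By the
definition of $w$, and by weak convexity along $[x^-,x^+]$,
$$
  H\le g(\tilde x,y)\le g(x(s),y)\le H+Ln\rho^2/8 ,
$$
and the same holds with $H'$ and $x'(s)$. Therefore $H'-H\le Ln\rho^2/8$, and by
(R1) both $x(s)$ and $x'(s)$ lie within $\rho\sqrt{Ln/(8\mu)}$ of $\tilde x$.

Apply (R2) to the second pair with $t=\rho$, and let $\xi$ be either of the two
points so obtained. Passing through $x'(s)$, $\tilde x$ and $x(s)$, one finds
$$
  |\xi-x^\pm|\le\Big(\frac{2n}{\theta^2}+n\sqrt{\frac{L}{\theta\sigma}}
  +\sqrt n\Big)\rho\le\frac{4n}{\theta^2}\sqrt{\frac L\sigma}\,\rho .
$$
Now use \eqref{in:subgr} for the first pair, at each of its solutions $x^\pm$, with
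$x=\xi$ and $\beta=(\alpha'-\alpha)(\xi_i-s)$. Since
$\alpha\xi_i+b+\beta=\alpha'\xi_i+b'$, this and (R2) give
\begin{align*}
  H+\big(\gamma+\lambda^\pm(\alpha'-\alpha)\big)(\xi_i-s)-\tfrac L2|\xi-x^\pm|^2
  &\le g(\xi,\alpha'\xi_i+b')\\
  &\le H'+\gamma'(\xi_i-s)+4n\rho^2/\theta^3 .
\end{align*}
Hence
$$
  \big(\gamma-\gamma'+\lambda^\pm(\alpha'-\alpha)\big)(\xi_i-s)
  \le\frac{13L^2n^2}{\sigma\theta^4}\,\rho^2=13\,\sigma\theta M\rho^2 .
$$
One of the two points $\xi$ has $\xi_i-s\ge\rho$ and the other has
$\xi_i-s\le-\rho$. It follows that
$$
  |\gamma-\gamma'+\lambda^\pm(\alpha'-\alpha)|\le13\,\sigma\theta M\rho
$$
for both multipliers. By subtraction,
$|\lambda^+-\lambda^-|\,|\alpha-\alpha'|\le26\,\sigma\theta M\rho$, and
\eqref{in:steep} yields \eqref{in:alpha}.

{\it Step 4.} The substitution $(\alpha,b,s)\mapsto(\alpha,y,s)$ preserves measure,
and $|y|\le2\sigma$, $|s|\le1$. By \eqref{in:alpha}, for fixed $(\hat a,\hat c)$ the
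triples $(\alpha,b,s)$ with $s$ steep and regular have measure
$\lesssim\sigma^2\theta$. Dividing by $(2\sigma)^2$ and adding the contribution of
Step 2, one arrives at \eqref{in:goal}.
\end{proof}

\begin{proposition}[Lower paraboloid]  \label{pro:lower}
There is a polynomial constant $r$ with the following property. For every
$G\in\Cl_1(L)$, with probability at least $1-\delta$ there exists
$\lambda\in[-L,L]$ such that
\begin{equation}  \label{in:lower}
  v_p(\beta)\ge v_p(0)+\lambda\beta-\tfrac r2\beta^2,\quad\forall\beta\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Let $\theta$ and $M$ be as in Lemma \ref{lem:key}. By \eqref{in:tie}, on
$\Sigma_a\cap Q_{n+1}$ one has
$$
  d_0^2\le\sum_{i=1}^n\big(M^2+rLn\,\mathbf 1_{\Sigma_{a,i}}\big)\,d_i^2 .
$$
The gaps along a line have total length at most $2$, so the $\nu_a$-integral of
$d_i^2$ over $\Sigma_a\cap Q_{n+1}$ is at most $2(2\sigma)^n$. Integrating, and using
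Lemma \ref{lem:key} and \eqref{eq:slice} in the direction of $b$, one gets
\begin{equation}  \label{in:jumps}
  \E_{a,c}\sum_{|b|<\sigma,\ (b,c)\in\Sigma_a}|d_0|\ \lesssim\ nM^2+rLn^2\theta .
\end{equation}

Fix $(a,c)$ outside the null set given by Fact 2, and let $|y|<\sigma-L/r$. By
\eqref{eq:danskin}, $\partial_b\phi_a(b,c)\subseteq[rb-L,rb+L]$ for all $b$. Thus
$ry\in\partial_b\phi_a(b,c)$ for some $b$, and necessarily $|b|<\sigma$. One
possibility is that $(b,c)\in\Sigma_a$ and $ry$ is interior to this interval, whose
length is $|d_0|$. Otherwise $y=b-\lambda(\bar x)/r$ for a solution $\bar x$ of the
relaxed problem. In the latter case $(\bar x,y)$ minimizes \eqref{eq:joint}, and
expanding the square gives \eqref{in:lower} for $p=(a,y,c)$, with
$\lambda=\lambda(\bar x)$.

By \eqref{in:jumps}, the probability that \eqref{in:lower} fails is therefore
$$
  \lesssim\frac{L+nM^2}{\sigma r}+\frac{Ln^2\theta}{\sigma}.
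$$
It remains to take for $\theta$ a small absolute multiple of $\sigma\delta/(Ln^2)$,
and then for $r$ a large absolute multiple of $nM^2/(\sigma\delta)$.
\end{proof}

\begin{theorem}[Two-sided estimate]  \label{thm:twosided}
There is a polynomial constant $\kappa$ with the following property. For every
$G\in\Cl_m(L)$, with probability at least $1-\delta$ there exist $\bar x\in X$ and
$\lambda\in\R^m$, with $|\lambda|\le L$, such that for all $x\in X$ and
$\beta\in\R^m$
\begin{align}
  f_p(x,\beta)&\ge v_p(0)+\ip{\lambda}{\beta}-\kappa|\beta|^2
  +\kappa^{-1}|x-\bar x|^2, \label{in:L}\\
  v_p(\beta)&\le v_p(0)+\ip{\lambda}{\beta}+\kappa|\beta|^2 . \label{in:U}
\end{align}
\end{theorem}

\begin{proof}
It suffices to obtain a failure probability $\lesssim m\delta$, since $\delta$ can be
rescaled.

{\it Step 1: growth, for $m=1$.} Put $\mu=\sigma\delta/(2n)$ and apply Proposition
\ref{pro:lower} to $G(x,y)-\mu|x|^2$, which belongs to $\Cl_1(2L)$. For fixed
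$(a,b)$, apply Lemma \ref{lem:tilt} to the set of those $c'$ for which the
conclusion of the proposition holds. In view of \eqref{eq:tilt}, with probability at
least $1-2\delta$ there are a minimizer $\bar x$ of $f_p(\cdot,0)$ and
$\lambda\in[-2L,2L]$ such that
\begin{equation}  \label{in:growth}
  f_p(x,\beta)\ge v_p(0)+\lambda\beta-\tfrac r2\beta^2+\mu|x-\bar x|^2,
  \quad\forall x\in X,\ \forall\beta\in\R .
\end{equation}

{\it Step 2: the upper estimate, for $m=1$.} Fix $(a,c)$. Let $E$ be the set of
$b\in(-\sigma,\sigma)$ for which \eqref{in:growth} holds, with data $\bar x(b)$ and
$\lambda(b)$, and write $v(b)=v_p(0)$. If $b$ and $b+\Delta$ belong to $E$, then
\begin{equation}  \label{in:two}
  \lambda(b)\Delta-\tfrac r2\Delta^2\le v(b+\Delta)-v(b)
  \le\lambda(b+\Delta)\Delta+\tfrac r2\Delta^2 .
\end{equation}
So $\lambda(b)+rb$ is nondecreasing on $E$. It extends to a nondecreasing function
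$\Xi_1$ on $(-\sigma,\sigma)$ with oscillation at most $4L+2r$. Put
$\Xi_2(b)=\meas((-\sigma,b)\setminus E)$ and $\Lambda=(L+r)/(\sigma\delta)$. Remove
from $E$ the points which are $\Lambda$-exceptional for $\Xi_1$, those which are
$\frac14$-exceptional for $\Xi_2$, and those within $\sigma\delta$ of $\pm\sigma$. By
Fact 1, this costs a probability $\lesssim\delta$.

Let $b$ be a remaining point and $0<|t|\le\sigma\delta/2$. By the condition on
$\Xi_2$, there is $\Delta$ between $t$ and $2t$ with $b+\Delta\in E$. By the condition
on $\Xi_1$ and \eqref{in:two},
$$
  v(b+\Delta)\le v(b)+\lambda(b)\Delta+\Lambda\Delta^2 .
$$
Then \eqref{in:growth} gives
$\mu|\bar x(b+\Delta)-\bar x(b)|^2\le(\Lambda+r)\Delta^2$. Set
$x_t=\bar x(b)+\frac t\Delta(\bar x(b+\Delta)-\bar x(b))$. Weak convexity yields, with
a polynomial constant $\kappa_1$,
\begin{equation}  \label{in:xt}
  |x_t-\bar x|\le\kappa_1|t|,\qquad f_p(x_t,t)\le v_p(0)+\lambda t+\kappa_1t^2 .
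\end{equation}
For $t=0$ and for $|t|>\sigma\delta/2$ the same holds with $x_t=\bar x$, by the
Lipschitz property, provided that $\kappa_1\ge6L/(\sigma\delta)$.

{\it Step 3: arbitrary $m$.} Freezing all rows of $(A,b)$ but the $j$-th produces a
function of class $\Cl_1(L)$. Apply Steps 1 and 2 for each $j$. Outside an event of
probability $\lesssim m\delta$, the function $f_p(\cdot,0)$ has a unique minimizer
$\bar x$, and \eqref{in:xt} holds along each coordinate axis of $\R^m$, with
multipliers $\lambda_1,\dots,\lambda_m$. Set
$R(x,\beta)=f_p(x,\beta)-v_p(0)-\ip{\lambda}{\beta}$. Then
$R(x,0)\ge\mu|x-\bar x|^2$, and $R+\frac L2|x-\bar x|^2$ is convex.

Every $\beta$ is a convex combination of vectors of length $|\beta|_1$ lying on the
axes. The corresponding combination $x_\beta$ of the points in \eqref{in:xt}
satisfies, with a polynomial constant $\kappa_2$,
$$
  |x_\beta-\bar x|\le\kappa_2|\beta|,\qquad R(x_\beta,\beta)\le\kappa_2|\beta|^2 .
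$$
This proves \eqref{in:U}, which forces $|\lambda|\le L$ because $v_p$ is
$L$-Lipschitz.

Finally, given $(x,\beta)$, put $\tau=\mu/(16L)$, $\beta'=-(1-\tau)\beta/\tau$,
$u=x-\bar x$ and $u'=x_{\beta'}-\bar x$. Since $(1-\tau)\beta+\tau\beta'=0$,
\begin{align*}
  \tfrac\mu8|u|^2-\mu\tau^2|u'|^2&\le\mu|(1-\tau)u+\tau u'|^2\\
  &\le(1-\tau)R(x,\beta)+\tau R(x_{\beta'},\beta')+L\tau(|u|^2+|u'|^2).
\end{align*}
Hence $(1-\tau)R(x,\beta)\ge\frac{\mu}{16}|u|^2-\kappa_3|\beta|^2$ with a polynomial
constant $\kappa_3$, and \eqref{in:L} follows.
\end{proof}


\section{Stability at the optimal solution}  \label{Sect:4}

\begin{theorem}[Smoothed stability]  \label{thm:main}
With reference to the problems $(\mathcal P_p)$, suppose that:

(i) $X\subseteq\B$ is nonempty, compact and convex;

(ii) $C\ne\R^m$ is a closed convex cone, and $e+\B\subseteq C$ for some $e$ with
$|e|\le L$;

(iii) $F$ has nonempty compact values, is Pompeiu-Hausdorff continuous and is
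$L$-weakly $C$-concave;

(iv) $\vartheta$ is continuous and $L$-weakly convex, and $|\vartheta|\le L$ on $X$.

\noindent Then there is a polynomial constant $\kappa$ such that, with probability at
least $1-\delta$, the following alternative holds. Either $\varphi_p\ge1/\kappa$ on
$X$, or $(\mathcal P_p)$ has a unique global solution $\bar x$ and there is
$\lambda\in\R^m$, with $|\lambda|\le\kappa$, for which all the assertions below are
true.

(a) {\rm(Growth)} If $x\in X$, $\beta\in\R^m$ and $F_p(x)+\beta\subseteq C$, then
$$
  \vartheta_p(x)\ge\val(p)+\ip{\lambda}{\beta}-\kappa|\beta|^2
  +\kappa^{-1}|x-\bar x|^2 .
$$

(b) {\rm(Slope)} If $x\in X\cap\ball{\bar x}{1/\kappa}$ and $\varphi_p(x)>0$, then
$|\nabla\varphi_p|(x)\ge1/\kappa$.

(c) {\rm(Error bound)} If $0\le\epsilon\le1/\kappa$ and
$\Phi(x)\subseteq F_p(x)+\epsilon\B$ for all $x\in X$, then
$$
  \dist{x}{\Phi^{+1}(C)}\le\kappa\,(\varphi_p(x)+\epsilon),\quad
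  \forall x\in X\cap\ball{\bar x}{1/\kappa}.
$$

(d) {\rm(Calmness of the solution)} Let $0\le\epsilon\le1/\kappa$, and let
$\eta:X\longrightarrow\R$ and $h:X\longrightarrow\R^m$ be $\epsilon$-Lipschitz, with
$|h(\bar x)|\le\epsilon$. Then $\vartheta_p+\eta$ attains its minimum on
$(F_p+h)^{+1}(C)$, all global minimizers lie in $\ball{\bar x}{\kappa\epsilon}$, and
the minimum differs from $\val(p)+\eta(\bar x)+\ip{\lambda}{h(\bar x)}$ by at most
$\kappa\epsilon^2$.
\end{theorem}

\begin{proof}
It suffices to obtain the probability $1-2\delta$. Consider the scalarization
$\varsigma(y)=\min\{t\in\R:\ y+te\in C\}$ of \cite{GerWei90}. By (ii) it is finite,
sublinear and $1$-Lipschitz, and $C=\{\varsigma\le0\}$. Set
$$
  \psi(x,y)=\max_{z\in F(x)}\varsigma(z+y),\qquad
  \psi_p(x,\beta)=\psi(x,Ax+b+\beta).
$$
By (iii), $\psi$ is continuous and $\psi+\frac L2|x|^2$ is convex. Moreover
$\psi_p(x,\beta+te)=\psi_p(x,\beta)-t$ and $\psi_p(x,0)\le\varphi_p(x)$, while
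$F_p(x)+\beta\subseteq C$ is equivalent to $\psi_p(x,\beta)\le0$.

{\it Step 1: exact penalization.} This step quantifies Clarke's remark
\cite{Clar76} that monotonicity makes almost every problem calm. One has
$|\vartheta_p|\le V:=L+\sqrt n$. For fixed $(A,c)$, the function
$W(b)=\min\{\val(A,b,c),V+1\}$ is nonincreasing in the direction $e$, with
oscillation at most $2V+1$. Put $N=\sqrt m\,L(2V+1)/(\sigma\delta)$ and apply Fact 1 on
each line parallel to $e$. The orthogonal projection of $Q_m$ along $e$ has area at
most $\sqrt m\,(2\sigma)^{m-1}$. Hence, with probability at least $1-\delta$,
$$
  |W(b+te)-W(b)|\le N|t|,\quad\forall t\in\R .
$$
Assume this. If $(\mathcal P_p)$ is infeasible, then $W(b+te)>V$ for $0\le t<1/N$, so
the shifted problems are infeasible too. Thus
$\varphi_p\ge\psi_p(\cdot,0)\ge1/N$, which is the first alternative.

Suppose that $(\mathcal P_p)$ is feasible. Each $x\in X$ is feasible for $b+te$ with
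$t=[\psi_p(x,0)]_+$, and so
\begin{equation}  \label{in:pen}
  \vartheta_p(x)\ge\val(p)-N[\psi_p(x,0)]_+ .
\end{equation}
The function $G=\vartheta+(N+1)[\psi]_+$ belongs to $\Cl_m((N+2)L)$. By Theorem
\ref{thm:twosided}, outside a further event of probability $\delta$, it satisfies
\eqref{in:L} and \eqref{in:U} with a polynomial constant $\kappa_1$. By \eqref{in:pen},
$v_p(0)=\val(p)$ and the minimizers of $f_p(\cdot,0)$ are exactly the solutions to
$(\mathcal P_p)$. Uniqueness and (a) now follow from \eqref{in:L}. Inequality
\eqref{in:pen} also gives $v_p(te)\ge\val(p)-Nt$ for $t\ge0$, so that
$\ip{\lambda}{e}\ge-N$ by \eqref{in:U}.

{\it Step 2: feasible comparison points.} Let $z_\beta$ minimize $f_p(\cdot,\beta)$.
For $0\le t\le[\psi_p(z_\beta,\beta)]_+$ one has
$f_p(z_\beta,\beta+te)=v_p(\beta)-(N+1)t$. By \eqref{in:L}, \eqref{in:U} and
$\ip{\lambda}{e}\ge-N$, every such $t$ satisfies
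$$
  t\le3\kappa_1|\beta|^2+2\kappa_1L^2t^2 .
$$
If $|\beta|\le1/(5\kappa_1L)$, this inequality fails at $t=1/(4\kappa_1L^2)$. So
$[\psi_p(z_\beta,\beta)]_+$ is smaller than that value, and the inequality gives
$\psi_p(z_\beta,\beta)\le6\kappa_1|\beta|^2$.

Put $\kappa_2=28NL\kappa_1$. For $|\beta|\le1/\kappa_2$ let
$\beta'=\beta-24\kappa_1|\beta|^2e$ and $x_\beta=z_{\beta'}$. Then
$|\beta'|\le2|\beta|$, whence $\psi_p(x_\beta,\beta)\le0$. Using \eqref{in:L} and
\eqref{in:U} at $\beta'$, one obtains
\begin{equation}  \label{in:feas}
\begin{gathered}
  F_p(x_\beta)+\beta\subseteq C,\qquad|x_\beta-\bar x|\le\kappa_2|\beta|,\\
  \vartheta_p(x_\beta)\le\val(p)+\ip{\lambda}{\beta}+\kappa_2|\beta|^2 .
\end{gathered}
\end{equation}

{\it Step 3: assertions (b) and (c).} Put $t=1/(4\kappa_2^2L^3)$,
$\rho=\kappa_2Lt$ and $x^\circ=x_{-te}$. Then $F_p(x^\circ)\subseteq C+te$ and
$|x^\circ-\bar x|\le\rho$. Take $x\in X\cap\ball{\bar x}{\rho}$, $\tau\in[0,1]$ and
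$x^\tau=x+\tau(x^\circ-x)$. As $\frac L2|x-x^\circ|^2\le2L\rho^2=t/2$, weak concavity
gives
$$
  F_p(x^\tau)\subseteq C+\tau te
  +\big((1-\tau)\varphi_p(x)+\tau t/2\big)\B .
$$
Since $\tau t(e+\B)\subseteq C$, for every $\epsilon\ge0$ it follows that
$$
  F_p(x^\tau)+\epsilon\B\subseteq
  C+\big[(1-\tau)\varphi_p(x)+\epsilon-\tau t/2\big]_+\B ,
  \qquad|x^\tau-x|\le2\rho\tau .
$$
If $\varphi_p(x)>0$, taking $\epsilon=0$ and $\tau\to0^+$ yields
$|\nabla\varphi_p|(x)\ge1/(4\kappa_2L)$. If $\epsilon\le t/2$, the choice
$\tau=(\varphi_p(x)+\epsilon)/(\varphi_p(x)+t/2)$ gives
$x^\tau\in\Phi^{+1}(C)$ and $|x^\tau-x|\le4\kappa_2L(\varphi_p(x)+\epsilon)$.

{\it Step 4: assertion (d).} Let $\epsilon\le1/(2\kappa_2L)$ and write
$\bar v=\val(p)+\eta(\bar x)+\ip{\lambda}{h(\bar x)}$. Apply \eqref{in:feas} to
$\beta=h(\bar x)-2\kappa_2\epsilon^2e$, for which $|\beta|\le2\epsilon$. Then
$h(x_\beta)-\beta\in2\kappa_2\epsilon^2(e+\B)\subseteq C$. So $x_\beta$ belongs to the
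compact set $(F_p+h)^{+1}(C)$, and
$$
  (\vartheta_p+\eta)(x_\beta)\le\bar v+(2N+6)\kappa_2\epsilon^2 .
$$
For any $x$ in that set, \eqref{in:L} with $\beta=h(x)$, $|\beta|\le3\epsilon$, gives
$$
  (\vartheta_p+\eta)(x)\ge\bar v-(1+|\lambda|)\,\epsilon\,|x-\bar x|
  -9\kappa_1\epsilon^2+\kappa_1^{-1}|x-\bar x|^2 .
$$
The two estimates imply (d). All the assertions become weaker as $\kappa$ increases,
so one polynomial constant serves for all of them.
\end{proof}

Assertion (b) supplies, with a polynomial bound, the slope hypothesis of
\cite[Theorem 3.3]{Uder21}. Assertion (a) is global in $x$. It implies that the
augmented Lagrangian of \cite{Rock74} has no duality gap, for a penalty parameter of
polynomial size.

\begin{remark}
The theorem remains true if the $D=mn+m+n$ entries of $p$ are independent centered
Gaussians of variance $\sigma^2$. Indeed, adding to them independent variables,
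uniform on $(-\sigma\delta/D,\sigma\delta/D)$, changes their joint law by at most
$\delta$ in total variation. One then conditions on the Gaussian part and absorbs it
into $F$ and $\vartheta$. Outside an event of probability $\delta$, this increases $L$
by at most $\sqrt{n/\delta}$.
\end{remark}

The event in Theorem \ref{thm:main} does not depend on how the problem is perturbed
afterwards. Stability therefore holds simultaneously for all Lipschitz
parameterizations through $F_p$. The moduli below are those of
\cite[Section 2]{Uder21}.

\begin{corollary}[Parameterized inclusions]
Let $p$, $\bar x$ and $\kappa$ be as in the second alternative of Theorem
\ref{thm:main}. Let $(P,d_P)$ be a metric space, $\bar q\in P$, and let
$\Phi:P\times X\rightrightarrows\R^m$ have closed values and satisfy
$$
  {\rm haus}(\Phi(q,x),F_p(x))\le l\,d_P(q,\bar q),\quad
  \forall q\in P,\ \forall x\in X .
$$
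Then $\Solv(q)=\Phi(q,\cdot)^{+1}(C)$ is Lipschitz lower semicontinuous and calm at
$(\bar q,\bar x)$, with moduli at most $\kappa l$. The function
$q\mapsto\inf_{\Solv(q)}\vartheta_p$ is calm at $\bar q$, with modulus at most
$\kappa Ll$.
\end{corollary}

\begin{proof}
Let $\epsilon=l\,d_P(q,\bar q)$ be small. By (c),
$\dist{\bar x}{\Solv(q)}\le\kappa\epsilon$. If $x\in\Solv(q)$ is near $\bar x$, then
$\varphi_p(x)\le\epsilon$, and (c), applied to $F_p$ itself, gives
$\dist{x}{\Solv(\bar q)}\le\kappa\epsilon$. Finally,
$$
  (F_p-\epsilon e)^{+1}(C)\subseteq\Solv(q)\subseteq(F_p+\epsilon e)^{+1}(C),
$$
so the last assertion follows from (d) with $h=\pm\epsilon e$.
\end{proof}

For single-valued $F$ one obtains a quantitative version, at global solutions of
inequality-constrained programs, of the theorem of Spingarn and Rockafellar.

\begin{corollary}[Nonlinear programs]
Under the hypotheses of Theorem \ref{thm:main}, let $X=\B$, $C=\R^m_+$ and
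$F_p=(g_1,\dots,g_m)$, with $\vartheta$ and the $g_j$ of class $C^2$. With probability
at least $1-\delta$, if $(\mathcal P_p)$ has a global solution $\bar x$ with
$|\bar x|<1$, and $I$ is its set of active indices, then:

(i) $\bar x$ is a stationary point of
$\mathcal L=\vartheta_p+\sum_{j\in I}\lambda_jg_j$, with $-\kappa\le\lambda_j<0$;

(ii) $\ip{\nabla^2\mathcal L(\bar x)u}{u}\ge2|u|^2/\kappa$ whenever
$\nabla g_I(\bar x)u=0$;

(iii) $\nabla g_I(\bar x)\B\supseteq\kappa^{-1}\B$.
\end{corollary}

\begin{proof}
For $x$ near $\bar x$, use (a) with $\beta_j=-g_j(x)$ for $j\in I$ and $\beta_j=0$
otherwise. It shows that $\mathcal L+\kappa|g_I|^2-\kappa^{-1}|\cdot-\bar x|^2$ has a
local minimum at $\bar x$. This gives stationarity and (ii). Taking $x=\bar x$ and
small $\beta\ge0$ in (a) gives $\lambda\le0$. If $\lambda_j=0$ for some $j\in I$, then
for fixed $A$ the vector $(b_I,c)$ is a $C^1$ function of the $n+|I|-1$ variables
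$(\bar x,\lambda_{I\setminus\{j\}})$. This has probability zero, so (i) holds.

For small $\beta$ supported on $I$, let $x_\beta$ be a solution given by (d) with
$h=\beta$ and $\eta=0$. Since $\mathcal L(x_\beta)=\val(p)+O(|\beta|^2)$, one has
$\sum_{j\in I}\lambda_j(g_j(x_\beta)+\beta_j)=O(|\beta|^2)$. All the terms of this sum
have the same sign, so $g_I(x_\beta)=-\beta_I+O(|\beta|^2)$. As
$|x_\beta-\bar x|\le\kappa|\beta|$, letting $\beta\to0$ along rays proves (iii).
\end{proof}


\section{Two counterexamples}  \label{Sect:5}

In both examples $m=1$, $C=[0,+\infty)$ and $e=1$. The first one shows that the matrix
$A$ cannot be dispensed with.

\begin{example}[Perturbing only $b$ and $c$]
Let $h=4^{-n}/8$ and $T=h\Z\cap[-\frac1{16},\frac1{16}]$. For $t\in\R$ put
$$
  Z_t=\{z\in\R^n:\ z_k\in2^kt+2^{-k}\Z,\ k=1,\dots,n\}.
$$
For distinct $t,t'\in T$ there is $k\in\{1,\dots,n\}$ with
$4^k|t-t'|\in[\frac18,\frac12]$. Comparing $k$-th coordinates, one finds
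\begin{equation}  \label{in:sep}
  |z-z'|^2\ge|t-t'|/8,\quad\forall z\in Z_t,\ \forall z'\in Z_{t'} .
\end{equation}
Let $Z$ be the finite set $\B\cap\bigcup_{t\in T}Z_t$, and let $t(z)$ be the index of
$z\in Z$. On $X={\rm conv}\,Z$ define
\begin{gather*}
  F(x)=\{8|x-z|^2-t(z):\ z\in Z\},\\
  \vartheta(x)=\min_\pi\sum_{z\in Z}\pi_z
  \big(\tfrac12|z|^2-n\,t(z)+13n|z-x|^2\big),
\end{gather*}
where $\pi$ runs over the probability vectors with $\sum_z\pi_zz=x$. The function
$\vartheta+13n|\cdot|^2$ is polyhedral convex, and the hypotheses of Theorem
\ref{thm:main} hold with $L=26n$. Take $\sigma=1/(16\sqrt n)$, $A=0$ and {\it any}
$(b,c)\in Q_{n+1}$. The claim is that $(\mathcal P_p)$ is feasible, and that assertion
(c) can hold at a global solution $\bar x$ only if $\kappa\ge2^n/20$.

Each of the $n$ terms of $\dist{c}{Z_t}^2$ is $1$-Lipschitz in $t$. So the function
$$
  w(t)=\tfrac12\dist{c}{Z_t}^2-\tfrac12|c|^2-nt
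$$
has slopes in $[-\frac32n,-\frac12n]$. Let $t$ be the largest element of $T$ not
exceeding $b$. A point of $Z_t$ nearest to $c$ lies in $\B$, and it is feasible by
\eqref{in:sep}. Hence $\val(p)\le w(b)+\frac32nh$. On the other hand, feasibility of
$\bar x$ means that $t(z)-b\le8|z-\bar x|^2$ for all $z\in Z$. With $\pi$ attaining
$\vartheta(\bar x)$, this gives
\begin{align*}
  \val(p)&\ge\sum_z\pi_z\big(w(t(z))+13n|z-\bar x|^2\big)\\
  &\ge w(b)+\frac n2\sum_z\pi_z\big([b-t(z)]_++|z-\bar x|^2\big).
\end{align*}
Thus some $z\in Z$ satisfies $[b-t(z)]_++|z-\bar x|^2\le3h$. If (c) holds with
$\kappa\ge1$, apply it to $\Phi=F_p-\epsilon$ with $\epsilon=1/(32\kappa^2)$. It yields
$x$ with $|x-\bar x|\le\kappa\epsilon$ and
$$
  \epsilon\le8|x-z|^2+b-t(z)\le16\kappa^2\epsilon^2+48h=\epsilon/2+48h .
$$
Therefore $\kappa^2\ge4^n/384$, as claimed.
\end{example}

The second example shows that global optimality is essential, even when all of
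$(A,b,c)$ is random.

\begin{example}[Local solutions]
Let $X=[0,n^{-1/2}]^n$, let $Z$ be its set of vertices and let
$t:Z\longrightarrow[-3,3]$. With $\pi$ as above, define
$$
  \vartheta(x)=14n\sum_{k=1}^nx_k(n^{-1/2}-x_k),\qquad
  \psi(x)=\vartheta(x)+\min_\pi\sum_z\pi_z\,t(z),
$$
and $F(x)=\{-\psi(x)\}$. The hypotheses of Theorem \ref{thm:main} hold with $L=28n$.
Take $\sigma=n^{-1/2}$. If $z\in Z$, $x\in X$ and $|x-z|\le1/(2\sqrt n)$, then
$\vartheta(x)\ge7\sqrt n\,|x-z|_1$, while every admissible $\pi$ has
$1-\pi_z\le\sqrt n\,|x-z|_1$. So $\psi(x)\ge t(z)+|x-z|_1$. Consequently every vertex
minimizes both $\vartheta_p$ and $\psi-\ip{a}{\cdot}$ within the distance
$1/(2\sqrt n)$.

Choose the numbers $t(z)$ independently and uniformly in $[-3,3]$. Since
$|\ip{a}{z}+b|\le2$, for each $(a,b)$ the probability that some vertex satisfies
$$
  0\le\ip{a}{z}+b-t(z)\le2^{-n/2}
$$
is at least $1-\exp(-2^{n/2}/6)$. By Fubini's theorem, there is one choice of
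$t(\cdot)$ for which the same bound holds with respect to $p$. Such a vertex is a
strict local solution to $(\mathcal P_p)$. Lowering $b$ by $2^{1-n/2}$ leaves no
feasible point within $1/(2\sqrt n)$ of it. Hence assertion (c), with this vertex in
place of $\bar x$, requires $\kappa\ge2^{n/2}/(4\sqrt n)$.
\end{example}


\section{Conclusions}  \label{Sect:6}

For weakly concave inclusions into a cone with nonempty interior, and weakly convex
objectives on a compact convex domain, a small random perturbation of the affine data
makes a constraint qualification at the global optimum unnecessary. With high
probability the stability constants there are polynomial in the dimension, although
they may be exponential at other local solutions.

Three questions are not settled here. The exponent $K$ produced by the proof is large,
and its best value is unknown. The bound deteriorates as the cone becomes thin, so
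nonlinear equality constraints are not covered. Finally, Lipschitz stability of the
optimal solution has been obtained for single-valued perturbations only, whereas the
feasible region and the optimal value have been treated under set-valued ones. It
would be of interest to know for which perturbations of the uncertainty set itself the
optimal solution remains calm with a polynomial modulus.


\end{document}
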